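# The limit interval of modified local filtering under mobile malicious attacks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified local filtering algorithm asymptotically confines the estimates of a network to the convex hull of the local minimizers, even when the adversaries move. We ask which part of this hull the adversaries can actually reach. We consider equal weights, smooth strictly convex scalar costs and slowly vanishing step-sizes, on any graph where the filter achieves consensus. The attainable limit points form an interval, whose endpoints we characterize exactly. Mobility does not change these endpoints on complete graphs. On other graphs, it can turn a single point into almost the whole hull. For quadratic costs with rational minimizers, the endpoints are exactly computable under static attacks and can be approximated under mobile attacks. However, it is undecidable whether mobile adversaries can push the estimates above a given level, or higher than static adversaries can. This holds on a fixed, nearly complete directed graph with one adversary, and on a fixed undirected graph with two.

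**Keywords:** Resilient distributed optimization, mobile adversaries, trimmed mean, worst-case bias, undecidability.

## 1. INTRODUCTION

A network in which some nodes send false data cannot, in general, minimize the sum of its local costs. Resilient algorithms aim instead to keep the estimates in a safe region. Wang et al. (2023) obtained such a guarantee against adversaries that change their targets in every round. On complete and sufficiently dense graphs, their modified Local Filtering (LF) algorithm reaches consensus within the convex hull of the local minimizers. They also observed that a moving adversary can make the common estimate oscillate forever.

This leads to the question studied here. What is the exact range of the oscillation, and how much of it is due to mobility? The answer draws on two lines of work.

*Resilient Distributed Optimization:* Sundaram and Gharesifard (2019) proved the convex hull guarantee for static adversaries. They also showed that the estimates need not converge, and related the loss of optimality to an NP-hard graph parameter. Su and Vaidya (2021) obtained smaller safe regions on complete graphs, and Kuwaranancharoen et al. (2024) bounded the limit region for vector states. The filter used against mobile adversaries comes from Wang et al. (2022). For general graphs, the available results are bounds, and to our knowledge none identifies the set of attainable limit points.

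*Complexity of Verification:* Checking graph robustness is coNP-complete (Zhang et al., 2015), and consensus under arbitrary switching among finitely many stochastic matrices is decidable (see Chevalier et al., 2015). Threshold questions for probabilistic automata are undecidable, even in fixed dimension (Blondel and Canterini, 2003) or with fixed matrices (Rote, 2024). Closest to our last result, Chatterjee et al. (2024) showed that the long-run value of an ergodic unobservable Markov decision process can be approximated, but cannot be compared exactly with a threshold. Those reductions design the transition matrices and the available actions. In our setting the graph is unweighted, the update rule is prescribed, and the adversary may attack any node.

We make three contributions, all for the equal-weight algorithm under Assumption 1 below. First, we determine the smallest valid safety interval on every graph where the filter achieves consensus, and show that one attack visits all of it (Theorem 1). Second, we construct $n$-node networks with hull $[0,1]$ where every static attack leads to the limit $0$, while one mobile adversary reaches $1-13/n$ (Theorem 2). Third, we show that deleting a fixed set of links from a large complete graph makes exact safety verification undecidable for quadratic costs (Theorem 3). On the same graph, the static problem is solvable in polynomial time.

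Section 2 describes the model and the basic tools. Section 3 contains the results and their proofs. Examples follow in Section 4 and concluding remarks in Section 5.

## 2. PROBLEM FORMULATION

### 2.1 General notations

For $y\in\mathbb R^n$, let $\|y\|$ be the maximum norm and $\operatorname{osc}y=\max y-\min y$. Vector inequalities are entrywise, and $\mathbf 1$ is the all-ones vector.

The network is a directed graph on $\mathcal V=\{1,\dots,n\}$. The set $\mathcal N_i$ consists of node $i$ and its in-neighbors, and we say that $i$ *hears* these nodes. We fix $F\ge1$ and assume $|\mathcal N_i|\ge 2F+1$ for all $i$.

Let $T_i(y)$ be the mean of the values $y_j$, $j\in\mathcal N_i$, after the $F$ largest and the $F$ smallest are removed. The remaining nodes are *retained* by $i$, with ties broken arbitrarily.

### 2.2 Modified LF dynamics under mobile attacks

We use the model of Buhrman et al. (1995) as adapted by Wang et al. (2023). In round $k$, the adversary selects a set $A_k$ of $F$ nodes and overwrites their entries of the state $x(k)$ arbitrarily. It may leave an entry unchanged, and it cannot alter the local costs $f_i$. The resulting vector $\tilde x(k)$ is broadcast, and the nodes update by

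$$z(k)=T(\tilde x(k)),\qquad x_i(k+1)=z_i(k)-\alpha_kf_i'(z_i(k)).\tag{1}$$

This is the modified LF algorithm with equal weights. The states of the regular nodes are the entries of $x(k)$ outside $A_k$. An attack is *static* if $A_k$ is constant. Its false values may still vary with time.

**Assumption 1.** Each derivative $f_i'$ is strictly increasing and Lipschitz, and vanishes at a point $c_i$. The step-sizes are positive and satisfy $\alpha_k\to0$, $\sum_k\alpha_k=\infty$ and $\alpha_{k+1}/\alpha_k\to1$.

This assumption is in force throughout. We write $f'(s)=(f_i'(s))_{i\in\mathcal V}$ and $\mathcal S=[\min c,\max c]$. By *quadratic costs* we mean $f_i(s)=(s-c_i)^2/2$.

For a set $A$ of $F$ nodes, let $T^A(y)$ be the output of $T$ after the entries in $A$ are raised to $\max y$. We count these entries among the removed largest values. The following facts are immediate from the properties of order statistics.

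**(P1)** The maps $T$ and $T^A$ are monotone, and they commute with positive scaling and with adding multiples of $\mathbf 1$. Hence they are nonexpansive in $\|\cdot\|$. Also, $T(-y)=-T(y)$.

**(P2)** If $\tilde y$ agrees with $y$ outside $A$, then $(\min y)\mathbf 1\le T(\tilde y)\le T^A(y)\le(\max y)\mathbf 1$.

### 2.3 Admissible networks

**Definition 1.** A graph is *admissible* if the iteration $x(k+1)=T(\tilde x(k))$ satisfies $\operatorname{osc}x(k)\to0$ for every initial state and every attack.

Wang et al. (2023) assume that the graph is complete, or that all in-degrees are at least $2F+1+n/2$. Part (a) of the next lemma covers both cases.

**Lemma 1.** (a) A graph with $|\mathcal N_i\cap\mathcal N_j|\ge2F+1$ for all $i,j$ is admissible.

(b) On an admissible graph, consider $x(k+1)=T(\tilde x(k))+e(k)$. If $e(k)\to0$, then $\operatorname{osc}x(k)\to0$. If $x(0)=0$, then $\operatorname{osc}x(k)\le C\sup_t\|e(t)\|$, where $C$ depends only on the graph and $F$.

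*Proof.* (a) Let $[a,a']$ be the range of $x(k)$. Let $\mu\in[a,a']$ be the median of $2F+1$ values received by both $i$ and $j$. Node $i$ retains a value at most $\mu$, node $j$ retains a value at least $\mu$, and all retained values lie in $[a,a']$. Hence $x_i(k+1)-x_j(k+1)\le(1-1/n)(a'-a)$.

(b) First take $e=0$ and $x(0)\in[0,1]^n$. Clipping the false values to $[0,1]$ changes no retained value, so the runs are parametrized by a compact product space. On this space, the functions $\operatorname{osc}x(k)$ are continuous and decrease pointwise to zero. By Dini's theorem and (P1), some fixed number $p$ of rounds always halves the oscillation.

For general $e$, compare with the unperturbed run that starts from $x(k)$ and uses the same false values. This gives

$$\operatorname{osc}x(k+p)\le\tfrac12\operatorname{osc}x(k)+2\sum_{t=k}^{k+p-1}\|e(t)\|.$$

A single round increases the oscillation by at most $2\|e(t)\|$. Both claims follow, with $C=6p$. ∎

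### 2.4 The drift of an attack

Fix an admissible graph. For $g\in\mathbb R^n$ and a *schedule* $\pi=(A_0,\dots,A_{k-1})$, let $Y_\pi(g)=y(k)$, where $y(0)=0$ and

$$y(t+1)=T^{A_t}(y(t))+g.\tag{2}$$

Maximizing over schedules of length $k$, put

$$\underline\lambda_k(g)=\tfrac1k\max_\pi\min Y_\pi(g),\qquad \overline\lambda_k(g)=\tfrac1k\max_\pi\max Y_\pi(g).$$

**Lemma 2.** Both sequences converge to the same limit $\lambda(g)$, and

$$\underline\lambda_k(g)\le\lambda(g)\le\overline\lambda_k(g)\le\underline\lambda_k(g)+C\|g\|/k.\tag{3}$$

The function $\lambda$ is monotone and positively homogeneous, with $\lambda(0)=0$ and $\lambda(g+s\mathbf 1)=\lambda(g)+s$. The same statements hold for the limit $\lambda_A$ obtained by allowing only the constant schedule $A$.

*Proof.* By (P1), a concatenation of schedules satisfies

$$(\min Y_\pi)\mathbf 1+Y_{\pi'}\le Y_{\pi\pi'}\le(\max Y_\pi)\mathbf 1+Y_{\pi'}.$$

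Thus $k\underline\lambda_k$ is superadditive and $k\overline\lambda_k$ is subadditive. They differ by at most $C\|g\|$ by Lemma 1, so Fekete's lemma gives (3). The other properties follow from (P1). ∎

We call $\lambda$ the *mobile drift* and $\lambda_A$ the *static drift*. The latter is the cycle time of nonlinear Perron–Frobenius theory (Gaubert and Gunawardena, 2004). By nonexpansiveness, neither drift depends on the choice of $y(0)$.

## 3. THE LIMIT INTERVAL

### 3.1 Exact safety result

**Theorem 1.** *Consider (1) on an admissible graph under Assumption 1. The equations*

$$\lambda(f'(x^-))=0,\qquad\lambda(-f'(x^+))=0\tag{4}$$

*have unique solutions, and $\mathcal I=[x^-,x^+]$ is contained in $\mathcal S$. For every initial state:*

1. *Under every attack, the nodes reach consensus and all limit points of their estimates lie in $\mathcal I$.*
2. *Under some attack, every point of $\mathcal I$ is a limit point.*

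*For static attacks on a set $A$, the same holds for the interval $\mathcal I_A=[x_A^-,x_A^+]$ defined by $\lambda_A$.*

Theorem 3 of Wang et al. (2023) gives the safety interval $\mathcal S$. Under our assumptions, $\mathcal I$ is the smallest interval that can replace it. For quadratic costs, (4) becomes

$$\mathcal I=[-\lambda(-c),\ \lambda(c)].\tag{5}$$

For rational $c$, the bounds (3) therefore compute both endpoints to any prescribed accuracy.

*Proof.* By Lemma 2, the function $s\mapsto\lambda(-f'(s))$ is continuous and strictly decreasing. It is nonnegative at $\min c$ and nonpositive at $\max c$, so it has a unique zero $x^+\in\mathcal S$. All statements about $x^-$ follow from those about $x^+$ by the reflection $x\mapsto-x$.

For large $k$, the gradient step of node $i$ moves $z_i(k)$ toward $c_i$ without passing it. By (P2), every trajectory is bounded. Lemma 1 then gives $\operatorname{osc}x(k)\to0$, and hence $\|x(k+1)-x(k)\|\to0$.

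*Upper bound.* Let $x^+<s<s'$ and $g=-f'(s)$. Since $\lambda(g)<0$, there are $r$ and $\kappa>0$ with $Y_\pi(g)\le-2\kappa\mathbf 1$ for all schedules of length $r$.

Suppose that $k$ is large and $\max x(k)\ge s'$. For $k\le t<k+r$, all $z_i(t)$ exceed $s$, so

$$x(t+1)\le T^{A_t}(x(t))+\alpha_tg.$$

Replacing each $\alpha_t$ by $\alpha_k$ changes the outcome of these $r$ rounds by $o(\alpha_k)$. By (P1),

$$\max x(k+r)\le\max x(k)-\kappa\alpha_k.$$

Moreover, $\sum_j\alpha_{jr}=\infty$, and the change over any $r$ consecutive rounds tends to zero. Therefore $\limsup_k\max x(k)\le s'$. Letting $s'\downarrow x^+$ proves statement 1.

*Attainment.* Let $s'<s<x^+$ and $g=-f'(s)$. Now $\lambda(g)>0$, so some schedule $\pi$ of length $r$ satisfies $Y_\pi(g)\ge2\kappa\mathbf 1$ with $\kappa>0$. From any round on, let the adversary repeat $\pi$ and send the value $\max x(t)$.

The preceding argument, with the inequalities reversed, gives $\min x(k+r)\ge\min x(k)+\kappa\alpha_k$ for each sufficiently late repetition that starts with $\min x(k)\le s'$. Thus $\liminf_k\min x(k)\ge s'$.

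From any state, the adversary can consequently bring all estimates above $x^+-1/j$ in finite time, and then below $x^-+1/j$. Let it do so for $j=1,2,\dots$ in turn. Since the increments vanish, every point of $\mathcal I$ is a limit point.

The static case is identical, with constant schedules. ∎

### 3.2 Results for static attacks and complete graphs

Let $x^+_{\rm st}=\max_Ax_A^+$ be the largest limit point attainable by a static attack.

**Proposition 1.** *On an admissible graph with quadratic costs and rational $c$, the number $x^+_{\rm st}$ is rational and computable. For a fixed graph, it is computable in polynomial time.*

*Proof.* We use Theorem 9 of Gaubert and Gunawardena (2004). It states that if a monotone map $G:\mathbb R^n\to\mathbb R^n$ commutes with adding constants and has an orbit of bounded oscillation, then $G(y)=y+\mu\mathbf 1$ for some $y$ and $\mu$. By Lemma 1, the equation

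$$T^A(y)+c=y+\mu\mathbf 1\tag{6}$$

therefore has a solution. Iterating (6) shows that every solution has $\mu=\lambda_A(c)=x_A^+$.

Once the order of the entries of $y$ is fixed, (6) is a rational linear feasibility problem. It suffices to solve these problems for all orders and all $A$. ∎

**Proposition 2.** *On a complete graph, $\lambda(g)=\max_A\lambda_A(g)$ is the mean of the $n-2F$ largest entries of $g$. Hence each endpoint of $\mathcal I$ is attained by a static attack.*

*Proof.* All nodes compute the same filter output, so (2) gives $y(t)=b(t)\mathbf 1+g$ for $t\ge1$. The increment $b(t+1)-b(t)=T_1^{A_t}(g)$ is a mean of $n-2F$ entries of $g$. These are the largest entries when $A_t$ indexes the $F$ smallest. ∎

### 3.3 Separation result for non-complete graphs

On general admissible graphs, the effect of mobility can be almost as large as the convex hull guarantee permits.

**Theorem 2.** *Let $F=1$. For every $n\ge7$, there is an admissible directed graph with quadratic costs and $\mathcal S=[0,1]$ such that all estimates converge to $0$ under every static attack, whereas $\mathcal I=[0,x^+]$ with $x^+\ge1-13/n$.*

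*Proof.* Let $B=\{1,2,3\}$, $R=\{7,\dots,n\}$ and $r=n-6$. Put $c_i=1$ on $R$ and $c_i=0$ elsewhere. The neighborhoods are

$$\mathcal N_i=\begin{cases}B\cup\{6\},&i\in B,\\ B\cup\{i\},&i=4,5,\\ \{4,5,6,7\},&i=6,\\ B\cup R,&i\in R.\end{cases}$$

*Admissibility.* Start the gradient-free iteration in $[a,a']^n$. After one round, the nodes of $B$ share a value $b$. In the second round, every node except $6$ receives $b$ at least twice. It thus retains a value at most $b$ and a value at least $b$, and its new state lies in

$$J=[\,a+(b-a)/n,\ a'-(a'-b)/n\,].$$

In the third round, every node receives at least two values in $J$. The same reasoning bounds the new oscillation by $(1-n^{-2})(a'-a)$.

*Static attacks.* Write a vector by listing its values on $B$, $\{4,5\}$, $\{6\}$ and $R$. With $H=(r+1)/2$, the following vectors solve (6) with $\mu=0$.

| Attacked node | Solution $y$ |
|---|---|
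| in $B$ | $(0,0,0,2H)$ |
| $4$ or $5$ | $(0,0,H,H)$ |
| $6$ | $(0,0,H/2,H)$ |
| in $R$ | $(0,0,0,H)$ |

Hence $\mathcal I_A=\{0\}$ for every $A$, and consequently $x^-=0$.

*A mobile attack.* Put $D=r^2+14r+5$, $\gamma=(4r+2)(r+1)/D$ and $\xi=(9r+1)(r+1)/D\ge\gamma$. Attacking node $1$ and then node $4$ in (2), with $g=c$, gives

$$(0,0,\gamma,\xi)\ \mapsto\ \left(\tfrac\gamma2,0,\tfrac\gamma2,\tfrac{5\gamma}2\right)\ \mapsto\ (0,0,\gamma,\xi)+\tfrac\gamma2\mathbf 1.$$

Repeating these two rounds yields

$$x^+=\lambda(c)\ge\frac\gamma4=1-\frac{25r+9}{2D}\ge1-\frac{13}n.\tag{7}$$

This completes the proof. ∎

### 3.4 Undecidability result for nearly complete graphs

The graphs of Theorem 2 do not meet the degree condition of Wang et al. (2023). Our main result concerns graphs that do.

**Theorem 3.** *For every $F\ge1$, there are an integer $n_0$ and a finite set of links with the following property. Fix $n\ge n_0$ and delete these links from the complete graph on $n$ nodes. The resulting graph has all in-degrees at least $2F+1+n/2$, and it is undirected if $F\ge2$. For quadratic costs on this graph, with $c\in\mathbb Z^n$ as the only input, each of the following questions is undecidable:*

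1. *Is $x^+>0$?*
2. *Is $x^+>x^+_{\rm st}$?*

By (3), an instance with $x^+>0$ always has a finite witness, namely a schedule with $\min Y_\pi(c)>0$. The instances with $x^+\le0$ are therefore not recursively enumerable. No sound system of mechanically checkable safety certificates can cover all of them.

The proof has three parts. We build a network in which the adversary does best by staying on a few designated nodes. Its movements among them spell a word, whose subsequences the filter counts. The local minimizers then combine these counts into a Diophantine equation.

*Subword inequalities.* For binary words $w$ and $v$, let $|w|_v$ be the number of occurrences of $v$ as a not necessarily contiguous subsequence of $w$. The empty word occurs once. Seki (2012) derived the undecidability of inequalities between such counts from Hilbert's tenth problem, using nine letters. We adapt his argument to two letters.

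**Lemma 3.** There is an integer $\ell\ge2$ for which the following problem is undecidable. Given an integer combination $\Phi(w)=\sum_{|v|\le\ell-2}\phi_v|w|_v$ that vanishes on all words $0^j$ and $1^j$, $j\ge0$, is $\Phi(w)>0$ for some binary word $w$?

*Proof.* Every recursively enumerable set is Diophantine (Matiyasevich, 1993). Hence solvability in nonnegative integers is undecidable for integer polynomials of some fixed degree and number of unknowns. Replace each unknown by a sum of four squares. Integer solvability of $P(z_0,\dots,z_{\nu-1})=0$ is then undecidable for fixed $\nu\ge2$, with $P$ of degree at most a fixed $D$ and even in each variable. We may assume $P(0)\ne0$.

Let $o_p(w)$ count the ones in $w$ that are preceded by exactly $p$ zeros. Then

$$|w|_{0^j1}=\sum_p\binom pj\,o_p(w).$$

The matrix $\big(\binom pj\big)_{0\le p,j<\nu}$ is unitriangular. Its inverse gives integer combinations $z_p(w)$ of the counts $|w|_{0^j1}$, $j<\nu$, that equal $o_p(w)$ whenever $w$ has $\nu-1$ zeros. Define

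$$\Phi(w)=|w|_0\,|w|_1\,\big(1-P(z(w))^2\big).$$

If $\Phi(w)>0$, then $z(w)$ is an integer root of $P$. Conversely, if $P$ has an integer root, it has a nonnegative root $z\ne0$. Then $\Phi$ is positive at $1^{z_0}01^{z_1}0\cdots01^{z_{\nu-1}}$.

Finally, a product $|w|_v|w|_{v'}$ counts pairs of occurrences. Grouping the pairs by the union of their positions expresses it as a computable integer combination of counts of words of length at most $|v|+|v'|$ (Mateescu et al., 2004). Thus $\ell=2D\nu+4$ suffices. ∎

*The network.* Let $\sigma=\max\{3,2F\}$, and take a set $\Sigma=\{1,\dots,\sigma\}$ of *switches*. For every word $u\in\Sigma^l$ with $1\le l\le\ell$, take a separate *chain* of nodes $q_0,\dots,q_l$. We call $q_0$ its *terminal* and the other nodes *gates*.

Each gate $q_i$ has a private *trap* node. If $F\ge2$, it also has $F-1$ private *pads* of each sign. When $i<l$, we omit one pad of sign $(-1)^{i+1}$, since $q_{i+1}$ will take its place.

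Let $h$ be the number of nodes introduced so far. It depends only on $F$ and $\ell$. The remaining $m=n-h$ nodes form the *bulk* $B$. Each node receives a *level* $c_i^\circ$ as follows.

| Node | Level |
|---|---|
| bulk | $0$ |
| $q_i$ | $(-1)^i(i+1)$ |
| trap of $q_i$ | $(-1)^i(\ell+2)$ |
| pad of sign $\pm$ | $\pm(\ell+3)$ |
| switch | $-(\ell+4)$ |

Every node hears itself and the bulk, and the bulk hears every node. In addition, gate $q_i$ of chain $u$ hears $q_{i-1}$, the switch $u_i$, its trap and its pads. If $F\ge2$, all links are made two-way. There are no other links, so the set of missing links is independent of $n$.

Put $K=2\ell+8$ and require $m\ge2F+8FhK$, which defines $n_0$. The degree condition then holds, so the graph is admissible. We also have

$$\eta:=\frac{hK}{m-2F}\le\frac1{8F},\qquad m-2F>\frac n2.\tag{8}$$

The minimizers will be $c=c^\circ+\rho$, where $\rho$ is supported on the terminals and $\|\rho\|\le1/4$. We study (2) with $g=c$ and $y(0)=c$. The bulk nodes always share a value $b(t)$. Since the oscillation stays bounded, the drifts can be computed from $b$ alone.

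**Lemma 4.** Under every schedule, nodes of different levels are ordered in $y(t)$ as their levels are. Moreover, replacing a set $A_t\not\subseteq\Sigma$ by any $F$-subset of $\Sigma$ does not decrease $b(k)$ for any $k$.

*Proof.* Put $b(-1)=0$. We claim that

$$|y_i(t)-b(t-1)-c_i|\le\eta\quad\text{for all }i\text{ and }t.\tag{9}$$

This holds at $t=0$. If it holds at $t$, then $\operatorname{osc}y(t)\le K$. Every retained set contains at least $m-2F$ bulk nodes and at most $h$ others. Its mean is therefore within $\eta$ of $b(t)$, which gives (9) at $t+1$. Nodes of different levels have minimizers at least $3/4>2\eta$ apart, so the first assertion follows.

Now let $A'\subseteq\Sigma$ replace $A_t$, and put $d=T^{A'}(y(t))-T^{A_t}(y(t))$. Under $A'$, a bulk node removes $2F$ switches. Under $A_t$, at least one of the $2F$ nodes it removes is not a switch. By (9),

$$d_i\ge\frac{1-4F\eta}{n-2F}\ge\frac1{2n}\qquad(i\in B).$$

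In particular, $b(t+1)$ increases. Every node removes $2F$ values in either case, so $d_i\ge-2FK/(m-2F)$ for all $i$. By (8), the sum of $d$ over any possible retained set is at least

$$\frac{m-2F}{2n}-2F\eta>0.$$

Along the segment from the old $y(t+1)$ to the new one, each $T_i^{A_{t+1}}$ is continuous and piecewise affine. Its slopes are means of $d$ over retained sets, and hence are positive. Thus $y(t+2)$ does not decrease in any entry. By monotonicity, neither does any later state. ∎

We may therefore restrict attention to *switch schedules*, in which every $A_t\subseteq\Sigma$. Let $\chi_a(t)=1$ if $a\in A_t$, and $\chi_a(t)=0$ otherwise. For $t<t'$, let $w_{t,t'}$ be the binary word $\chi_1(t+1)\cdots\chi_1(t'-1)$. Put $\delta=1/(m+2)$.

**Lemma 5.** Given $\Phi$ as in Lemma 3, one can compute a rational $\rho$ as above and $\varepsilon>0$ such that every switch schedule satisfies

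$$b(k)=b^\circ(k)+\varepsilon\sum_{0\le t<t'<k}\omega_k(t')\,\delta^{t'-t}\,\chi_2(t)\chi_2(t')\,\Phi(w_{t,t'}).\tag{10}$$

Here $b^\circ$ and $\omega_k$ depend on neither $\Phi$ nor the schedule. Also, $0\le\omega_k\le1$, and $\omega_k(t')\ge\delta/(2n)$ for $t'\le k-2$.

*Proof. Step 1: the retained sets.* We read them off the order given by Lemma 4.

A bulk node removes $2F$ switches and retains every other node. A terminal, trap or pad hears at most $F$ nodes outside $B$, so it retains only bulk nodes. The same is true of a switch when $F=1$.

At a gate $q_i$, the heard nodes appear in the following increasing order:

- its switch;
- $F-1$ further nodes;
- the lower of $q_{i-1}$ and its trap;
- the gate itself and the bulk, in either order;
- the higher of $q_{i-1}$ and its trap;
- $F-1$ further nodes.

The gate therefore retains exactly $m+2$ nodes: the bulk, itself, and one of $q_{i-1}$ and its trap. It retains the higher of these two if its switch is attacked, and the lower otherwise. Hence it retains $q_{i-1}$ in round $t$ exactly when $\tau_i(u_i,t)=1$, where

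$$\tau_i(a,t)=\begin{cases}\chi_a(t),&i\text{ odd},\\1-\chi_a(t),&i\text{ even}.\end{cases}$$

When $F\ge2$, no node outside $\Sigma$ retains a switch.

*Step 2: a backward random walk.* Fix $X_k\in B$. For $t=k-1,\dots,0$, choose $X_t$ uniformly among the nodes retained by $X_{t+1}$ in round $t$. Unrolling (2) gives

$$b(k)=\mathbb E\sum_{t=0}^kc^\circ_{X_t}+\mathbb E\sum_{t=0}^k\rho_{X_t}.\tag{11}$$

Call the first term $b^\circ(k)$. Classify the nodes by their role and, where applicable, by their position and chain length, ignoring the letters of $u$. We claim that the law of the sequence of visited classes depends on neither $\rho$ nor the schedule.

From the bulk, every non-switch node is entered with probability $1/(n-2F)$. Given the class of the entered node, its word $u$ is thus uniform. At a gate $q_i$, the walk returns to the bulk with probability $m\delta$ and stays with probability $\delta$. With the remaining probability $\delta$, it moves to $q_{i-1}$ or to the trap, according to whether $u_i\in A_t$. The letter $u_i$ has not been examined earlier in this visit to the chain. Hence $u_i\in A_t$ has conditional probability $F/\sigma$, whatever $A_t$ is. All other nodes that the walk can visit lead to the bulk.

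This proves the claim. Since levels are constant on classes, $b^\circ(k)$ has the asserted independence.

*Step 3: visits to the terminals.* Let $Z_u$ be the expected number of visits to the terminal of chain $u$. The second term of (11) is $\sum_u\rho_uZ_u$.

Split $Z_u$ according to the node at which the walk entered the chain. The part due to entry at $q_i$ depends on the chain only through $u_1,\dots,u_i$. For $l\ge2$, the difference $W_u=Z_u-Z_{u_1\cdots u_{l-1}}$ is therefore the part due to entry at $q_l$. Let $t_i$ be the round in which the walk passes from $q_i$ to $q_{i-1}$. Summing over these rounds gives

$$W_u=\sum_{0\le t_1<\dots<t_l<k}\omega_k(t_l)\,\delta^{t_l-t_1}\prod_{i=1}^l\tau_i(u_i,t_i),\tag{12}$$

where

$$\omega_k(t)=\frac1{n-2F}\sum_{t<j<k}\Pr[X_{j+1}\in B]\,\delta^{j-t}.$$

By (8), each of these probabilities is at least $1/2$. The stated bounds on $\omega_k$ follow, and Step 2 gives its independence.

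*Step 4: choosing $\rho$.* The sum $\sum_a\tau_i(a,t)$ equals the positive constant $F$ or $\sigma-F$. Thus, for each $i$, the functions $\chi_1$, $1-\chi_1$ and $\chi_2$ are fixed rational combinations of the $\tau_i(a,\cdot)$.

Let $v$ be a binary word of length $l-2$. By multilinearity, a computable rational combination of the $W_u$, $u\in\Sigma^l$, replaces the product in (12) by

$$\chi_2(t_1)\,\chi_2(t_l)\prod_{i=2}^{l-1}\big[\chi_1(t_i)=v_{i-1}\big],$$

where brackets denote indicators. Summing over $t_2,\dots,t_{l-1}$ turns the last product into $|w_{t_1,t_l}|_v$.

Combining these expressions with coefficients $\phi_v$ writes the sum in (10) as a rational combination of the $Z_u$. Take $\rho$ to be its coefficient vector, multiplied by a rational $\varepsilon>0$ small enough that $\|\rho\|\le1/4$. ∎

*Proof of Theorem 3.* Given $\Phi$, take $c=c^\circ+\rho$ from Lemma 5. Under a constant switch schedule, every word $w_{t,t'}$ is constant, so the sum in (10) vanishes. By Lemma 4, no other constant schedule does better. Hence

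$$x^+_{\rm st}=\theta:=\lim_{k\to\infty}b^\circ(k)/k.$$

The number $\theta$ does not depend on $\Phi$, and it is rational by Proposition 1.

If $\Phi\le0$ on all words, then (10) and Lemma 4 give $b(k)\le b^\circ(k)$ for every schedule. Therefore $x^+=\theta$.

Suppose instead that $\Phi(w)\ge1$ for a word $w=w_1\cdots w_j$. Consider a periodic switch schedule in which $(\chi_1,\chi_2)$ runs through

$$(0,1),\ (w_1,0),\ \dots,\ (w_j,0),\ (0,1),$$

followed by $L$ rounds of $(0,0)$. Such a schedule exists because there are $\sigma-2\ge F$ other switches.

In each complete period before time $k$, the pair of rounds enclosing $w$ contributes at least $\delta^{j+2}/(2n)$ to the sum in (10). Every other pair with $\chi_2(t)\chi_2(t')=1$ has $t'-t>L$. Also, $|\Phi(w_{t,t'})|\le C_\Phi(t'-t)^\ell$, where $C_\Phi=\sum_v|\phi_v|$. These other pairs therefore contribute at most

$$2C_\Phi\sum_{i>L}i^\ell\delta^i$$

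per period in absolute value. For large $L$, this is smaller than the positive contribution. Then $b(k)-b^\circ(k)$ grows linearly, and $x^+>\theta$.

Thus $x^+>x^+_{\rm st}=\theta$ if and only if $\Phi$ is positive on some word. Finally, subtract $\theta\mathbf 1$ from $c$ and clear denominators. By Lemma 2, this gives an integer instance with $x^+_{\rm st}=0$ on which both questions are equivalent to the problem of Lemma 3. ∎

## 4. NUMERICAL EXAMPLES

The values below are calculated directly from the formulas of Section 3, with $F=1$ and quadratic costs.

*Complete Graph:* For $n=10$ and $c_i=i$, the convex hull guarantee is $[1,10]$. Proposition 2 gives the exact interval $\mathcal I=[4.5,6.5]$.

For the three-node example of Wang et al. (2023), with $c=(1,2,3)$, we obtain $\mathcal I=[1,3]$. The static intervals for nodes $1$, $2$ and $3$ are $[2,3]$, $[1,3]$ and $[1,2]$. An adversary that stays at node $2$ can therefore already produce the full oscillation.

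*Non-complete Graph:* In the network of Theorem 2, oscillation requires mobility, since all static attacks lead to the limit $0$. By (7), alternating between nodes $1$ and $4$ gives $x^+\ge3/20$ for $n=7$. For $n=100$, it gives $x^+\ge17955/20314>0.88$.

## 5. CONCLUSION

We determined the limit points that mobile adversaries can induce in the equal-weight modified LF algorithm, for smooth strictly convex costs on admissible graphs. Mobility leaves the extreme limit points unchanged on complete graphs, but can account for almost the whole safety interval elsewhere. For quadratic costs, the interval can be approximated, while exact comparison with a threshold is undecidable on a fixed, nearly complete graph.

The margins in the undecidability proof are very small, so it says nothing about the cost of approximating the interval to moderate accuracy. That question remains open, as does the decidability of the undirected case with a single adversary.
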